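\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opts}{\operatorname{opt_{std}}}
\newcommand{\optb}{\operatorname{opt_{bandit}}}
\newcommand{\optu}{\operatorname{opt_{unif}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\e}{\operatorname{\mathbf{E}}}
\newcommand{\pr}{\operatorname{Pr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{Bandit feedback for linear functions with random inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit model of online classification, a learner finds out only whether each of its guesses was right. Long's lower bound for this model, as repaired by Geneson, uses the linear functions on $\F_q^n$ and finds hard inputs by drawing them at random. The repair was needed because linear functions that are multiples of each other take dependent values. We ask whether a learner can profit from this dependence when the inputs really are random.

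It can, and we determine by how much. Fix $n$ and let $q$ grow. With adversarial inputs, the optimal number of mistakes is $(n-1)q\ln q+O(q)$. With independent uniform inputs and a target chosen in hindsight, it is
\[
\left(n-\tfrac32\right)q\ln q+O(q\ln\ln q)
\]
for every $n\ge3$. A learner attains this by first guessing $0$ whenever $0$ is a possible answer, and later switching to a plurality vote. For $n=2$, random inputs lower the order of magnitude from $q\ln q$ to $q\sqrt{\ln q}$.
\end{abstract}

\noindent {\bf Keywords}: online learning, bandit feedback, mistake-bound model, random inputs, hyperplane covers

\section{Introduction}

Let $F$ be a set of functions from $X$ to a finite set $Y$. In the mistake-bound model \cite{ls}, a learner receives inputs $x_1,x_2,\dots$ one at a time and guesses the value of an unknown $f\in F$ on each. Auer et al.\ \cite{almw} considered two kinds of feedback. The \emph{standard model} reveals $f(x_t)$ after each guess, and the \emph{bandit model} reveals only \emph{yes} or \emph{no}. We write $\opts(F)$ and $\optb(F)$ for the best mistake bounds that deterministic learners can guarantee in the two models.

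Long \cite{long} showed that the ratio $\optb(F)/\opts(F)$ is at most $(1+o(1))|Y|\ln|Y|$. His example for the reverse inequality is the class $F_L(q,n)$ of functions $f_a(x)=a\cdot x$ on $X=\F_q^n$, which has $\opts(F_L(q,n))=n$. The adversary always answers \emph{no}. By Chebyshev's inequality, a random input is likely to split the consistent functions almost evenly, provided that many more than $q^2$ of them remain. For fixed $n$ and prime $q$, this forces $(n-2-o(1))q\ln q$ mistakes.

Geneson \cite{gen} noticed that the pairwise independence used in this argument fails for vectors that are multiples of each other, and he corrected the proof. In his calculation, the number of vectors of a set $S$ that take the value $z$ has variance less than $|S|/q$ for $z\ne0$, while the bound for $z=0$ is only $|S|$. Feng et al.\ \cite{feng} extended the argument to rounds with several inputs. By repeating inputs, Geneson and Tang \cite{gt} proved that $\optb(F_L(q,2))\ge(\frac14-o(1))q\log_2q$ when $q$ is a power of $2$.

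Is the exceptional value $z=0$ only an obstacle in the proof, or can a learner exploit it? To make the question precise, we let the inputs be random. Let $M(\mathcal A,f,\mathbf x)$ be the number of mistakes that a deterministic learner $\mathcal A$ makes in the bandit model with target $f$ and inputs $\mathbf x=(x_1,x_2,\dots)$. Define
\[
\optu(F)=\inf_{\mathcal A}\ \e\max_{f\in F}M(\mathcal A,f,\mathbf x),
\]
where the $x_t$ are independent and uniform on $X$. The maximum is inside the expectation because, as in \cite{long,gen}, the adversary need not commit to a target. Our lower bounds use only the adversary that says \emph{no} for as long as it can, which needs no knowledge of future inputs. Random inputs with adversarial labels were studied under full feedback by Lazaric and Munos \cite{lm}, and $\optu$ is a bandit analogue of the expected worst-case regret of Wu et al.\ \cite{wu}.

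Our main result, Theorem~\ref{main}, is that for every fixed $n\ge3$,
\[
\optu(F_L(q,n))=\left(n-\tfrac32\right)q\ln q+O(q\ln\ln q).
\]
For comparison, Theorem~\ref{worst} shows that $\optb(F_L(q,n))=(n-1)q\ln q+O(q)$ for every fixed $n\ge2$, which improves the leading constants in the lower bounds of \cite{long,gen,gt}. So the answer for random inputs lies halfway between the Chebyshev bound and the answer for adversarial inputs. In the plane the effect is larger: Theorem~\ref{plane} gives $\optu(F_L(q,2))=\Theta(q\sqrt{\ln q})$.

The saving comes from multiples. Suppose that the learner guesses $0$ whenever some consistent function takes the value $0$. Each such guess eliminates whole lines through the origin. After $(n-2)q\ln q$ rounds about $q^2$ vectors remain, and they lie on only about $q$ lines. The lines continue to disappear at rate $1/q$, but now this takes few rounds. The other rounds are free for plurality guesses, which thin the remaining lines at an additional rate of $1/q$. The passage from $q^2$ vectors to $q$ vectors therefore takes half the usual time.

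The harder part is to show that no learner does better, since the last $\frac12q\ln q$ rounds are beyond the reach of Chebyshev's inequality. We weight each consistent vector by roughly the inverse of its probability of survival, a standard device in importance sampling. We then bound the weight of every affine subspace, using smaller subspaces to control the martingale increments for larger ones. This induction is in the spirit of Kim and Vu \cite{kv}. It shows that a learner can gain only from lines that it has targeted for a long time, and for $n\ge3$ each relevant vector lies on at most one such line.

\section{Adversarial inputs}

Throughout, $q$ is a prime power and $n\ge2$. In asymptotic statements $n$ is fixed, $q$ is sufficiently large, and implied constants may depend on $n$. We identify $f_a$ with the point $a\in X=\F_q^n$. A \emph{flat} is an affine subspace, and lines and hyperplanes need not contain the origin. For $x\neq0$, let $H_{x,z}=\{a:a\cdot x=z\}$. For a function $w$ on $X$ and $S\subset X$, let $w(S)=\sum_{a\in S}w(a)$. We write $\ln_+y=\ln\max(y,1)$. A uniform nonzero vector is orthogonal to a given nonzero vector with probability
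\[
\rho=\frac{q^{n-1}-1}{q^n-1},\qquad\text{where}\qquad \frac1q-\frac1{q^n}\le\rho\le\frac1q .
\]

The \emph{plurality learner} guesses a most common value among the consistent functions. The following bound is known; see \cite{filmus}.

\begin{lem}\label{plur}
If $m$ functions are consistent with the answers so far, then the plurality learner makes at most $q\ln_+(m/q)+q$ further mistakes.
\end{lem}

\begin{proof}
A mistake eliminates at least a $1/q$ fraction of the consistent functions, so at most $q$ remain after $\lceil q\ln_+(m/q)\rceil$ mistakes. Each later mistake eliminates at least one function, and the target is never eliminated.
\end{proof}

Next is a weighted form of the second moment estimate in \cite{long,gen,gt}.

\begin{lem}\label{second}
If $w:X\to\mathbb R$ and $x$ is uniform on $X\setminus\{0\}$, then
\[
\e\sum_{z\in\F_q}\left(w(H_{x,z})-\frac{w(X)}q\right)^2\le\sum_{a\in X}w(a)^2 .
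\]
\end{lem}

\begin{proof}
Subtracting from $w$ its mean preserves the left side and does not increase the right side, so assume that $w(X)=0$. The left side is then
\[
\sum_{a,b}w(a)w(b)\pr(a\cdot x=b\cdot x)=(1-\rho)\sum_aw(a)^2. \qedhere
\]
\end{proof}

Geneson and Tang \cite{gt} repeat each input $q/2$ times. We use their idea, but we let the number of repetitions depend on how many functions remain.

\begin{thm}\label{worst}
For all $n\ge2$ and all prime powers $q\ge8$,
\[
(q-2)\big((n-1)\ln q-8\big)\le\optb(F_L(q,n))\le(n-1)q\ln q+q .
\]
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{plur}. For the lower bound let $\lambda_0=q^{n-1}$. We may assume that $\lambda_0\ge512$, since otherwise the bound is negative. The adversary always answers \emph{no} and plays in stages $i=0,1,\dots$. At the start of stage $i$ the set $S$ of consistent points has size $m\ge q\lambda_i$. The adversary stops at the first index $I$ with $\lambda_I<512$.

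For $i<I$, put $\theta_i=\lambda_i^{-1/3}\le1/8$, $b_i=\lceil q\theta_i\rceil$ and $\beta_i=b_i/q$. By Lemma~\ref{second}, some $x\ne0$ satisfies $\sum_z(|S\cap H_{x,z}|-m/q)^2\le m$. The adversary gives this input $b_i$ times. By the Cauchy--Schwarz inequality, at most $b_im/q+\sqrt{b_im}$ points are eliminated. Since $\theta_i\le\beta_i\le\theta_i+1/q\le 1/4$, the eliminated fraction is at most
\[
\beta_i+\sqrt{\beta_i\theta_i^3}\le\gamma_i:=\beta_i(1+\theta_i)<\tfrac12 .
\]
So we can take $\lambda_{i+1}=(1-\gamma_i)\lambda_i$, and then
\[
\ln(\lambda_i/\lambda_{i+1})\le\gamma_i+\gamma_i^2\le(1+2/q)\beta_i+3\beta_i\theta_i .
\]
Also $\theta_{i+1}\ge\theta_i(1+\beta_i/3)$, which gives $3\sum_{i<I}\beta_i\theta_i\le9\theta_I\le9\cdot2^{1/3}/8<3/2$. Summing over the stages, we get $(1+2/q)\sum_{i<I}\beta_i\ge\ln\lambda_0-\ln512-3/2\ge\ln\lambda_0-8$. The learner makes $q\sum_{i<I}\beta_i$ mistakes, and $q/(1+2/q)\ge q-2$.
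\end{proof}

\section{Upper bounds for random inputs}

From now on, let $u=\ln q$, and take the inputs to be uniform on $X\setminus\{0\}$. This is harmless. For upper bounds, the learner guesses $0$ on the input $0$ and ignores that round. For lower bounds, we use only the first $T\le nqu$ inputs, and we condition on the event that all of them are nonzero, which has probability $1-O(u/q)$.

Given a learner, let $y_t$ be its guess in round $t$ if all earlier answers were \emph{no}. (If those answers are inconsistent, let $y_t=0$.) Put
\[
H_t=H_{x_t,y_t},\qquad R_t=X\setminus(H_1\cup\dots\cup H_t).
\]
With target $f_a$, the first $t$ guesses are all wrong exactly when $a\in R_t$. We write $\e_t$, $\pr_t$ and $\var_t$ for expectation, probability and variance conditioned on $x_1,\dots,x_{t-1}$.

\begin{lem}\label{upper}
For $n\ge3$, we have $\optu(F_L(q,n))\le(n-\frac32)qu+\frac12q\ln u+O(q)$.
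\end{lem}

\begin{proof}
Let $T=\lceil(n-\frac32)qu\rceil$. The learner guesses $0$ if some consistent point is orthogonal to the input, and it makes a plurality guess otherwise. After the first \emph{yes} or after round $T$, whichever comes first, it becomes the plurality learner. Let $m_t=|R_{t-1}\cap H_t|$, which is the number of consistent points after a first \emph{yes} in round $t$, and let
\[
Z=\sum_{t\le T:\ m_t>q}e^{2(t-T)/q}(m_t/q)^2 .
\]
For each $t\le T$ we have $t+q\ln_+(m_t/q)\le T+\frac q2\ln(1+Z)$. So by Lemma~\ref{plur}, for every target the number of mistakes is at most
\begin{equation}\label{total}
T+q+\tfrac q2\ln(1+Z)+q\ln_+(|R_T|/q).
\end{equation}

Let $N_t$ be the number of lines through the origin that are orthogonal to none of $x_1,\dots,x_t$, and let $\Delta_t=N_{t-1}-N_t$. The learner's rule ensures that these $N_t$ lines cover $R_t$, and that $0\notin R_t$ for $t\ge1$. An input is orthogonal to two given lines through the origin with probability at most $q^{-2}$. Since $N_0\le2q^{n-1}$, it follows that for $t\le T$,
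\begin{gather*}
\e N_t=O(q^{n-1}e^{-t/q}),\qquad \e[N_t(N_t-1)]=O(q^{2n-2}e^{-2t/q}),\\
\e_t[\Delta_t(\Delta_t-1)]\le N_{t-1}(N_{t-1}-1)/q^2 .
\end{gather*}

First we bound $Z$. Suppose that $m_t>q$. If $y_t\ne0$, then $H_t$ meets each line through the origin at most once, so $m_t\le N_{t-1}$ and $(m_t/q)^2\le2N_{t-1}(N_{t-1}-1)/q^2$. If $y_t=0$, then $m_t\le1+(q-1)\Delta_t$, so $\Delta_t\ge2$ and $(m_t/q)^2\le2\Delta_t(\Delta_t-1)$. Each round therefore contributes $O(q^{2n-4}e^{-2T/q})=O(1/q)$ to $\e Z$. Thus $\e Z=O(u)$, and Jensen's inequality gives $\e\ln(1+Z)\le\ln u+O(1)$.

Now we bound $|R_T|$. Round $t$ eliminates all points of $R_{t-1}$ that are orthogonal to $x_t$. If $\Delta_t=0$, then there are no such points, and the round instead eliminates at least $|R_{t-1}|/q$ points. With $\nu_t=\min(1,N_{t-1}/q)$ we have $\pr_t(\Delta_t>0)\le\nu_t$, so
\[
\e_t|R_t|\le|R_{t-1}|\exp\left(-\rho-\frac{1-\nu_t}q\right).
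\]
Hence $S=q^{-n}|R_T|\exp\big(T\rho+\sum_{t\le T}(1-\nu_t)/q\big)$ has expectation at most $1$. Moreover $T\rho+T/q\ge(2n-3)u-1$, and
\[
\frac1q\sum_{t\le T}\nu_t\le(n-2)u+S',\qquad\text{where}\qquad S'=\frac1{q^2}\sum_{(n-2)qu<t\le T}N_{t-1}.
\]
Together these give $|R_T|/q\le Se^{S'+1}$, and so $\ln_+(|R_T|/q)\le S+S'+1$. Summing a geometric series shows that $\e S'=O(1)$. The lemma follows by taking expectations in \eqref{total}.
\end{proof}

In the plane, the learner can use many points in the role of the origin.

\begin{lem}\label{upper2}
We have $\optu(F_L(q,2))\le2q\sqrt u+O(q)$.
\end{lem}

\begin{proof}
Let $r=\lceil2\sqrt u\rceil+4$ and $T=r(q+1)$, and fix distinct points $p_1,\dots,p_r$ on a line $\ell_0$. The nonzero inputs fall into $q+1$ classes of multiples. If $x$ is the $j$th input to arrive from its class, then the learner guesses $p_j\cdot x$ when $j\le r$, and $0$ otherwise. After the first \emph{yes} or after round $T$, it becomes the plurality learner. A \emph{yes} leaves at most $q$ consistent points. So by Lemma~\ref{plur}, the learner makes at most $T+q+|R_T|$ mistakes for every target.

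Fix $a\notin\ell_0$, and let $k_j$ count the rounds $t\le T$ with $x_t$ orthogonal to $a-p_j$. These conditions define $r$ distinct classes. If $a\in R_T$, then $k_j<j$ for all $j$. With $\theta_j=j/r$ and $g(y)=1-y+y\ln y$, we get
\begin{align*}
\pr(a\in R_T)\le\e\prod_{j=1}^r\theta_j^{k_j-j}
&=\left(1-\frac{\sum_j(1-\theta_j)}{q+1}\right)^T\prod_{j=1}^r\theta_j^{-j}\\
&\le\exp\Big(-r\sum_{j=1}^rg(j/r)\Big).
\end{align*}
On $[0,1]$ the function $g$ decreases from $1$ to $0$ and has integral $1/4$, so the last sum is at least $r/4-1$. Thus $\pr(a\in R_T)\le e^{-r(r-4)/4}\le1/q$, and $\e|R_T|\le2q$.
\end{proof}

\section{Lower bounds for random inputs}

Fix any learner and any $T\le nqu$. In this section, \emph{with high probability} means with probability $1-O(u^{-2})$. If $R_T\ne\emptyset$ with high probability, then the expected worst-case number of mistakes is at least $T-O(q)$. We use the parameters
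\[
A=5n\ln u,\qquad L=(n-1)u-3A,\qquad c=1-u^{-2},\qquad \delta=q^{-n}e^L=\frac{u^{-15n}}q .
\]
For a flat $V$, which may be a single point, define
\[
\pi_t(V)=\pr_t(V\subset H_t),\qquad \Lambda_t(V)=\sum_{s\le t}\pi_s(V).
\]
Both are determined by $x_1,\dots,x_{t-1}$. If $V\subset H_t$, then $x_t$ is orthogonal to all differences of points of $V$. So for every learner,
\begin{equation}\label{flat}
\pi_t(V)\le q^{-\dim V}.
\end{equation}
Define the weight of a point at time $t$ by
\[
w_t(a)=\begin{cases}q^{-n}e^{c\Lambda_t(a)}&\text{if $a\in R_t$ and $\Lambda_t(a)\le L$,}\\0&\text{otherwise.}\end{cases}
\]
Then $w_0(X)=1$ and $w_t(a)\le\delta$. A point whose weight becomes $0$ keeps weight $0$.

The first lemma says that the learner must eliminate a total weight of about $L$ before it can finish.

\begin{lem}\label{crit}
Let $h_1,\dots,h_T\ge0$ be constants with $\sum_th_t\le L-A$. Let $G_t$ be the event that $w_{t-1}(X)\le3$ and $\e_tw_{t-1}(H_t)\le h_t$. If $G_1\cap\dots\cap G_T$ holds with high probability, then $R_T\ne\emptyset$ with high probability.
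\end{lem}

\begin{proof}
Let $g(a)=\pi_t(a)-1/q$. Since $|H_t|=q^{n-1}$, we have $g(X)=0$. Lemma~\ref{second} gives
\[
\sum_ag(a)^2=\sum_ag(a)\pi_t(a)=\e_tg(H_t)\le\Big(\sum_ag(a)^2\Big)^{1/2},
\]
so $\sum_ag(a)^2\le1$. Using this, and then Lemma~\ref{second} for $w_{t-1}$, we find that on $G_t$,
\begin{equation}\label{squares}
\sum_aw_{t-1}(a)\pi_t(a)^2\le\frac6{q^2}+2\delta\le3\delta,\qquad
\e_t\big[w_{t-1}(H_t)^2\big]\le\frac{18}{q^2}+6\delta\le7\delta .
\end{equation}

Let $\Phi_t=\sum_aw_t(a)(L-\Lambda_t(a))$, so that $\Phi_0=L$. We have $\Phi_t=\phi_t(X)-\phi_t(H_t)$, where
\[
\phi_t(a)=w_{t-1}(a)e^{c\pi_t(a)}\max(L-\Lambda_t(a),0)\le eLw_{t-1}(a)
\]
is determined by $x_1,\dots,x_{t-1}$. Thus $\var_t\Phi_t\le7e^2L^2\delta$ on $G_t$. For $0\le\pi\le1$, the nonnegative number $(1-\pi)e^{c\pi}$ lies between $1-u^{-2}\pi-\pi^2$ and $1$. Hence, with $\pi=\pi_t(a)$,
\[
(1-\pi)\phi_t(a)\ge w_{t-1}(a)\big(L-\Lambda_{t-1}(a)-(1+Lu^{-2})\pi-L\pi^2\big).
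\]
Summing over $a$ and using \eqref{squares}, we get $\e_t\Phi_t\ge\Phi_{t-1}-(1+Lu^{-2})h_t-3L\delta$ on $G_t$.

The event $G_t$ is determined by $x_1,\dots,x_{t-1}$. So $\Gamma=\sum_{t\le T}\one_{G_t}(\Phi_t-\e_t\Phi_t)$ is a sum of martingale differences, and $\e\Gamma^2\le7e^2L^2\delta T=O(u^{3-15n})$. With high probability, $|\Gamma|\le1$ and all of the $G_t$ hold. In that case
\[
\Phi_T\ge L-(1+Lu^{-2})(L-A)-3L\delta T-1\ge A-n^2-2>0,
\]
so $R_T\ne\emptyset$.
\end{proof}

To apply this lemma we need upper bounds on the weights of flats. We use a standard exponential martingale estimate, as in Freedman \cite{freedman}. Alon et al.\ \cite{agl} used estimates of this kind against arbitrary online strategies for allocating balls to bins.

\begin{lem}\label{conc}
Let $J>0$ be a constant, and let $D_t\in[0,J]$ be determined by $x_1,\dots,x_t$. With probability at least $1-e^{-u^2}$, we have $\sum_{s\le t}(c\e_sD_s-D_s)\le u^4J$ for all $t\le T$.
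\end{lem}

\begin{proof}
Let $\theta=u^{-2}/J$. For $0\le y\le u^{-2}$ we have $e^{-y}\le1-cy$, so $\e_te^{-\theta D_t}\le\exp(-\theta c\e_tD_t)$. Therefore $\exp\big(\theta\sum_{s\le t}(c\e_sD_s-D_s)\big)$ is a nonnegative supermartingale that starts at $1$. The probability that it ever exceeds $e^{u^2}$ is at most $e^{-u^2}$.
\end{proof}

We will apply Lemma~\ref{conc} only $q^{O(1)}$ times, so with high probability its conclusion holds in all of the applications at once. We begin with lines.

\begin{lem}\label{lines}
With high probability, $w_t(\ell)\le q^{1-n}e^{\Lambda_t(\ell)}+u^5\delta$ for all lines $\ell$ and all $t\le T$.
\end{lem}

\begin{proof}
Fix a line $\ell$ and an integer $j$ with $0\le j\le L$. For $a\in\ell$, let
\[
\sigma_t(a)=\pi_t(a)-\pi_t(\ell)=\pr_t(H_t\cap\ell=\{a\}).
\]
In particular, $\Lambda_t(a)-\Lambda_t(\ell)$ is nondecreasing in $t$. Define
\[
v_t(a)=\begin{cases}q^{-n}e^{c(\Lambda_t(a)-\Lambda_t(\ell))}&\text{if $a\in R_t$ and $\Lambda_t(a)-\Lambda_t(\ell)\le L-j$,}\\0&\text{otherwise.}\end{cases}
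\]
Then $v_t(a)\le e^{-j}\delta$. Put $b_t(a)=v_{t-1}(a)e^{c\sigma_t(a)}$. Let $D_t=b_t(a)$ if $H_t\cap\ell$ is a single point $a$, and let $D_t=0$ otherwise. Then $D_t\le e^{1-j}\delta$ and $v_t(\ell)\le b_t(\ell)-D_t$. Since $1-e^{-y}\le y$, we also have $b_t(a)-v_{t-1}(a)\le c\sigma_t(a)b_t(a)$. It follows that
\[
v_t(\ell)-v_{t-1}(\ell)\le c\e_tD_t-D_t .
\]
By Lemma~\ref{conc}, with high probability $v_t(\ell)\le q^{1-n}+e^{1-j}u^4\delta$ for all $\ell$, $j$ and $t$.

Now consider any $\ell$ and $t$. If $\Lambda_t(\ell)>L$, then $w_t(\ell)=0$. Otherwise take $j=\lfloor\Lambda_t(\ell)\rfloor$. Every $a\in\ell$ with $w_t(a)>0$ has $\Lambda_t(a)-\Lambda_t(\ell)\le L-j$, and so $w_t(a)=e^{c\Lambda_t(\ell)}v_t(a)$. Thus $w_t(\ell)\le q^{1-n}e^{\Lambda_t(\ell)}+e^2u^4\delta$.
\end{proof}

For $n\ge3$, let $K=(n-2)u-A$, and call a line $\ell$ \emph{heavy at time $t$} if $\Lambda_t(\ell)>K$. For a flat $V$, let $V^t$ be the set obtained from $V$ by deleting every line that is contained in $V$ and is heavy at time $t$. The sets $V^t$ decrease with $t$. The next lemma shows that, apart from the heavy lines that it contains, no hyperplane has weight much more than $1/q$.

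\begin{lem}\label{hyper}
Let $n\ge3$. With high probability, $w_t(H^t)\le(1+u^{-5})/q$ for all hyperplanes $H$ and all $t\le T$.
\end{lem}

\begin{proof}
Let $\beta=q^{1-n}e^K=u^{-5n}/q$ and $B_d=q^{d-n}+u^{5d}\beta$. Since $B_{n-1}=(1+u^{-5})/q$, it is enough to prove that with high probability,
\begin{equation}\label{ind}
w_t(V^t)\le B_d\quad\text{for all flats $V$ of dimension $d\in\{1,\dots,n-1\}$}
\end{equation}
at all times $t\le T$. Put $b_s(a)=w_{s-1}(a)e^{c\pi_s(a)}\le ew_{s-1}(a)$. For each flat $V$ of dimension $d\in\{2,\dots,n-1\}$, apply Lemma~\ref{conc} with $J=eB_{d-1}$ and
\[
D_s=\min\big(b_s(V^{s-1}\cap H_s),\,J\big).
\]
Assume that all of these conclusions hold, together with that of Lemma~\ref{lines}. Then \eqref{ind} holds for $d=1$: a heavy line $\ell$ has $\ell^t=\emptyset$, and any other line has weight at most $\beta+u^5\delta\le B_1$.

For the other dimensions we use induction on $t$. The case $t=0$ is clear. Suppose that \eqref{ind} holds at all times before $t$, and fix $V$ of dimension $d\ge2$ and a round $s\le t$. Given $x_1,\dots,x_{s-1}$, consider any possible value of $x_s$. If $V\not\subset H_s$, then $V\cap H_s$ is either empty or a flat $U$ of dimension $d-1$. Every line in $U$ is a line in $V$, so $V^{s-1}\cap H_s\subset U^{s-1}$. By the induction hypothesis, we then have $b_s(V^{s-1}\cap H_s)\le J$. The other case $V\subset H_s$ has probability at most $q^{-2}$ by \eqref{flat}, and in that case $b_s(V^{s-1}\cap H_s)\le eB_d$. Therefore
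\[
\sum_{a\in V^{s-1}}\pi_s(a)b_s(a)=\e_sb_s(V^{s-1}\cap H_s)\le\e_sD_s+\frac{eB_d}{q^2}.
\]
As before, $w_s(V^s)\le b_s(V^{s-1})-D_s$ and $b_s(a)-w_{s-1}(a)\le c\pi_s(a)b_s(a)$. So
\[
w_s(V^s)-w_{s-1}(V^{s-1})\le c\e_sD_s-D_s+\frac{eB_d}{q^2}.
\]
Summing over $s\le t$ gives $w_t(V^t)\le q^{d-n}+eu^4B_{d-1}+eTB_d/q^2$. Since $q^{d-1-n}\le q^{-2}\le\beta$, we have $B_{d-1}\le2u^{5d-5}\beta$. Since $B_d\le2/q$, we have $eTB_d/q^2\le\beta$. Hence
\[
w_t(V^t)\le q^{d-n}+(2eu^{5d-1}+1)\beta\le B_d. \qedhere
\]
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
For every fixed $n\ge3$, as $q\to\infty$ through prime powers,
\[
\optu(F_L(q,n))=\left(n-\tfrac32\right)q\ln q+O(q\ln\ln q).
\]
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{upper}. For the lower bound, let $T=\lfloor q((n-\frac32)u-3A)\rfloor$.

Suppose that a point $a$ lies on two distinct lines $\ell$ and $\ell'$ that are heavy at time $t\le T$. They span a plane, so \eqref{flat} gives $\pi_s(a)\ge\pi_s(\ell)+\pi_s(\ell')-q^{-2}$ for every $s$. Since $n\ge3$,
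\[
\Lambda_t(a)\ge2K-T/q^2=L+(n-3)u+A-T/q^2>L,
\]
and so $w_t(a)=0$. Consequently, the sum $P_t$ of $w_t(\ell)$ over all lines that are heavy at time $t$ satisfies $P_t\le w_t(X)$. Also, \eqref{flat} gives $\Lambda_t(\ell)\le t/q$, so $P_t=0$ for $t\le qK$.

Assume the conclusion of Lemma~\ref{hyper}. Every hyperplane $H$ then satisfies
\begin{equation}\label{split}
w_t(H)\le\frac{1+u^{-5}}q+\sum_{\substack{\ell\subset H\\ \ell\text{ heavy at time }t}}w_t(\ell).
\end{equation}
A uniformly random hyperplane contains a given point with probability $1/q$, and a given line with probability at most $q^{-2}$. Averaging \eqref{split} over all hyperplanes gives $w_t(X)\le1+u^{-5}+w_t(X)/q$, and hence $w_t(X)\le1+2u^{-5}$. Applying \eqref{split} at time $t-1$ to the hyperplane $H_t$, and using \eqref{flat}, we get
\[
\e_tw_{t-1}(H_t)\le\frac{1+u^{-5}+P_{t-1}}q\le h_t:=
\begin{cases}(1+2u^{-5})/q&\text{if }t\le qK+1,\\ 2(1+2u^{-5})/q&\text{otherwise.}\end{cases}
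\]
Finally,
\[
\sum_{t\le T}h_t\le(1+2u^{-5})(2T/q-K)\le(1+2u^{-5})(L-2A)\le L-A .
\]
By Lemma~\ref{crit}, $R_T\ne\emptyset$ with high probability. All of the estimates are uniform over learners, so $\optu(F_L(q,n))\ge T-O(q)$.
\end{proof}

When $n=2$, a point of positive weight can lie on many lines that the learner has targeted for a long time. The rate at which the learner eliminates weight can then keep growing, but we show that it grows at most linearly.

\begin{thm}\label{plane}
As $q\to\infty$ through prime powers,
\[
\sqrt2\,q\sqrt{\ln q}-O(q)\le\optu(F_L(q,2))\le2q\sqrt{\ln q}+O(q).
\]
\end{thm}

\begin{proof}
The upper bound is Lemma~\ref{upper2}. For the lower bound, let $r=\sqrt{2u}-4$ and $T=\lfloor qr\rfloor$. Each $H_t$ is now a line, so $\sum_\ell\pi_t(\ell)=1$. Call a line \emph{unused at time $t$} if it is not one of $H_1,\dots,H_t$, and let
\[
Q_t=\sum_{\ell\text{ unused at time }t}\big(e^{\Lambda_t(\ell)}-1\big).
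\]
For $0\le\pi\le1$ we have $(1-\pi)(e^{\Lambda+\pi}-1)\le e^\Lambda-1+\pi$. Thus $\e_tQ_t\le Q_{t-1}+1$. Given the earlier inputs, $x_t$ affects $Q_t$ only by deleting at most one term, and each term is at most $e^r$ by \eqref{flat}. So $\var_tQ_t\le e^{2r}$. By Doob's maximal inequality, we have $Q_t\le t+q$ for all $t\le T$, except with probability at most $Te^{2r}/q^2=q^{-1+o(1)}$.

Assume this bound and the conclusion of Lemma~\ref{lines}. Used lines have weight $0$, and since $u^5\delta\le1/q$, each unused line satisfies
\[
w_t(\ell)\le\frac{2+(e^{\Lambda_t(\ell)}-1)}q .
\]
There are $q(q+1)$ lines, with $q+1$ through each point. Summing over them gives $(q+1)w_t(X)\le2(q+1)+Q_t/q$, so $w_t(X)\le3$. Since $\pi_t(\ell)\le1/q$, we also have
\[
\e_tw_{t-1}(H_t)=\sum_\ell\pi_t(\ell)w_{t-1}(\ell)\le\frac2q+\frac{Q_{t-1}}{q^2}\le h_t:=\frac3q+\frac{t-1}{q^2}.
\]
Now $\sum_{t\le T}h_t\le3r+r^2/2=u-\sqrt{2u}-4\le u-4A=L-A$, and Lemma~\ref{crit} completes the proof.
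\end{proof}

Random inputs do not by themselves cause the savings in the last two theorems. Consider any class of $q^n$ functions whose values on a random input are mutually independent and uniform on $\F_q$. While at least $qu^4$ functions are consistent, the Chernoff bound shows that no value is taken by more than a $(1+1/u)/q$ fraction of them, except with probability $qe^{-u^2/3}$ per round. For such a class, random inputs force $(n-1)q\ln q-O(q\ln\ln q)$ mistakes.

We have not determined the leading constant in Theorem~\ref{plane}. We also do not know whether the coefficient $n-\frac32$ remains correct for a learner that sees all of the random inputs in advance, since our lower bound uses the independence of each input from the earlier guesses.

\end{document}
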